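# On the smoothed minimax rate for nonparametric graphical models: the curse of dimensionality saturates when interactions are rough

Claude

*Autonomous unpublished manuscript*

## Summary

Additive conditional independence allows a graph to be estimated without high-dimensional smoothing, but the graph estimated need not be the conditional independence graph. We determine, in a smoothed minimax framework, when the latter can itself be estimated at a dimension-free rate. An adversary chooses a graph on $p$ nodes and a Markov density on the unit cube whose log full conditionals lie in a fixed Hölder ball of order $s\geqslant1/2$. Interactions of every order are allowed. Each edge then receives an independent Gaussian random interaction of Matérn-type regularity $t>s$ and size $\kappa$. For every fixed $p\geqslant3$, we show that the critical size for recovering the graph from $n$ observations is, within a factor $(\log n)^{1/2}$, equal to $n^{-e(p)}$, where

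$$e(p)=\max\left\{\min\left(\frac12,\ \frac{4s}{4s+p-2}\right),\ \frac{4s+1-2t}{8s+6}\right\}.$$

If $t\geqslant2s+1/2$, the exponent tends to zero as $p$ grows. If $t<2s+1/2$, it stops decreasing at an explicit finite dimension. The saturated rate then persists up to $\log p=n^{1/(4s+3)}$, provided that the perturbed density stays in a fixed Hölder ball, and it is attained by thresholding the singular values of two-way tables. The mechanism is a constraint that conditional independence places on the spectrum of the additive partial correlation operator.

*Some key words*: Additive partial correlation operator; Conditional independence; Gaussian process; Minimax rate; Moment matching; Singular value; Smoothed analysis.

## 1. Introduction

The conditional independence graph $\mathcal G=(\mathcal V,\mathcal E)$ of a random vector $X=(X_1,\ldots,X_p)^{\rm T}$ has vertex set $\mathcal V=\{1,\ldots,p\}$ and is defined by

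$$(i,j)\notin\mathcal E\iff X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)},\tag{1}$$

where $X_{-(i,j)}$ collects the other $p-2$ components. Outside parametric and copula models, checking (1) appears to require smoothing in $p-2$ dimensions. To avoid this, Li et al. (2014) replaced the relation in (1) by additive conditional independence. Lee et al. (2016) characterized the new relation by the vanishing of an additive partial correlation operator, which can be estimated with one-dimensional kernels. The two relations agree in special cases, such as discrete models on trees, but not in general (Loh & Wainwright, 2013; Tao et al., 2024). This leaves open the question behind that work: can the graph in (1) be estimated without a curse of dimensionality?

Existing results are mostly negative or restrict the structure. Without regularity conditions, conditional independence cannot be tested (Shah & Peters, 2020); see Sutherland (2026) for pointwise testability. Neykov et al. (2021) obtained minimax testing rates under smoothness for a low-dimensional conditioning variable, and Gao et al. (2025) converted such rates into optimal rates for learning poly-forests. Vandermeulen et al. (2024) showed that rates of density estimation are governed by the largest clique, and Kwon et al. (2026) studied graph selection by diffusion models. We know of no result in this literature that gives a dimension-free minimax rate for graph selection when cliques may be arbitrarily large.

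We study the problem by smoothed analysis, in which a worst-case instance is perturbed at random before it is presented. The idea is due to Spielman & Teng (2004) and was brought to learning theory by Kalai et al. (2009). Here a small random interaction is added to every edge of an arbitrary smooth Markov density. Its size $\kappa$ takes the place of the usual minimum edge strength.

For Hölder smoothness $s\geqslant1/2$ and Gaussian perturbations of regularity $t>s$, we find the exponent of the critical $\kappa$ in every dimension. With at most $4s$ conditioning variables the rate is parametric. After that it deteriorates with each further variable. If $t<2s+1/2$, the deterioration stops at a finite critical dimension. From that dimension on, an estimator that looks at two variables at a time is rate optimal among all estimators, up to a factor $(\log n)^{1/2}$.

The upper bound in the last regime uses the spectrum of the operator of Lee et al. (2016), where they used its norm. Conditional independence does not make the operator vanish, but it forces its singular values to decay like $k^{-2s-1}$, whereas a perturbed edge keeps them of order at least $k^{-t-1/2}$. This is an infinite-dimensional relative of the rank constraints used for finite mixtures and finite-valued confounders (Sgouritsa et al., 2013; Kasahara & Shimotsu, 2014), and of the spectral data processing inequality of Kang & Ulukus (2011). Roughness plays a role similar to that of self-similarity in Giné & Nickl (2010).

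The middle regime has the rate familiar from quadratic functionals and expected conditional covariances (Bickel & Ritov, 1988; Laurent, 1996; Robins et al., 2009). The main work is the lower bound, which joins the regimes. It combines mixtures of the kind used by Robins et al. (2009) with moment matching (Lepski et al., 1999; Cai & Low, 2011), applied here to the jump sizes of a compound Poisson sum of rank-one interactions.

Section 2 defines the model, § 3 gives the spectral results and the estimators, and § 4 states the rates. All proofs are in the Appendix.

## 2. Smoothed graphical models

### 2·1. *Smooth Markov densities*

Fix $s\geqslant1/2$ and $L>0$. Let $C^s$ be the space of functions on $[0,1]$ with $\lceil s\rceil-1$ derivatives, the last being Hölder continuous of order $s+1-\lceil s\rceil$. We take $\|g\|_s$ to be the norm of multiplication by $g$ on $C^s$. It is equivalent to the usual norm and satisfies

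$$\|1\|_s=1,\qquad\|g\|_\infty\leqslant\|g\|_s,\qquad\|g_1g_2\|_s\leqslant\|g_1\|_s\|g_2\|_s.$$

For a function $u$ of several variables, $\|u\|_{(s)}$ is the supremum of $\|\cdot\|_s$ over all its one-variable sections.

**Definition 1.** *The class $\mathscr F_p(L)$ consists of the positive continuous densities $f$ on $[0,1]^p$ whose full conditionals satisfy $\|\log f(\cdot\mid x_{-i})\|_s\leqslant L$ for all $i$ and $x_{-i}$.*

No additivity and no bound on the order of interaction is imposed. Under $f\in\mathscr F_p(L)$, every conditional density of one coordinate is an average of full conditionals. Hence the joint density of any $k$ coordinates lies between $e^{-kL}$ and $e^{kL}$. We call $f$ Markov with respect to $\mathcal G$ if $X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}$ for every $(i,j)\notin\mathcal E$.

### 2·2. *Random interactions and the smoothed risk*

The following assumption is in force throughout.

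*Assumption* 1. The field $W$ is a centred Gaussian field on $[0,1]^2$ with continuous paths. For some $t>s$, its reproducing kernel Hilbert space is the $L_2$ Sobolev space of order $t+1$, with an equivalent norm.

The standard example is the Matérn field with smoothness parameter $t$ (van der Vaart & van Zanten, 2011).

**Definition 2.** *Let $f_0\in\mathscr F_p(L)$ be Markov with respect to $\mathcal G$, let $\kappa>0$, and let the $W_{ij}$ be independent copies of $W$, one for each edge. In the smoothed graphical model, $X^1,\ldots,X^n$ are, given these fields, independent with density*

$$f(x)\propto f_0(x)\exp\Big\{\kappa\sum_{(i,j)\in\mathcal E}W_{ij}(x_i,x_j)\Big\}.\tag{2}$$

The fields are not observed. Almost surely, $f$ satisfies (1). Indeed, for a non-edge no added term involves both variables. For an edge, a log cross-ratio of $f$ in $(x_i,x_j)$ has a nondegenerate normal distribution, and so is nonzero.

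The smoothed minimax risk is

$$R_{n,p}(\kappa)=\inf_{\hat{\mathcal E}}\ \sup_{\mathcal G,\,f_0}\ {\rm pr}\{\hat{\mathcal E}\neq\mathcal E,\ f\in\mathscr F_p(2L)\}.\tag{3}$$

The infimum is over all estimators, possibly randomized, and the probability refers to both the fields and the sample. Errors are counted only when the perturbed density is still in a fixed smoothness class. If $\mathcal G$ has maximum degree $\Delta$, we show in § A·1 that

$${\rm pr}\{f\notin\mathscr F_p(2L)\}\leqslant p\,C^\Delta e^{-L/(2\kappa)},\tag{4}$$

with $C$ depending only on $s$ and the law of $W$. The restriction in (3) is therefore asymptotically immaterial if $\kappa(\Delta+\log p)\to0$, in particular if $p$ is fixed and $\kappa\to0$.

### 2·3. *Other notation*

We put $d=p-2$. The singular values of a matrix or compact operator $T$ are $\sigma_1(T)\geqslant\sigma_2(T)\geqslant\cdots$, and $a\otimes b$ is the function $a(x)b(y)$. We write $a_n\prec b_n$, or $b_n\succ a_n$, if $a_n/b_n\to0$. Positive constants $c$ and $C$ may change from line to line and depend on $s$, $L$ and the law of $W$. They depend on $p$ only in arguments where $p$ is declared fixed.

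## 3. The spectrum of the additive partial correlation operator

### 3·1. *Non-edges*

Define $\iota_i:L_2[0,1]\to L_2(P_X)$ by $\iota_ig=g(X_i)$. Then $F_{ij}=\iota_i^*\iota_j$ is the integral operator whose kernel is the bivariate density $f_{ij}$.

For a given pair $(i,j)$, let $\Pi$ be the projection onto the closure of the additive functions of $X_{-(i,j)}$, constants included. Let $\mathscr R_i$ be the range of $(I-\Pi)\iota_i$, and define $\mathscr R_j$ likewise. The additive partial correlation operator $\Theta_{ij}$ is the orthogonal projection from $\mathscr R_j$ to $\mathscr R_i$.

This is the operator of Lee et al. (2016) in $L_2$ coordinates. Under their Assumptions 1–3, their additive conditional covariance operators represent the inner products of the residuals $(I-\Pi)g(X_i)$. The map $\Sigma_{X_iX_i\mid X_{-(i,j)}}^{1/2}g\mapsto(I-\Pi)g(X_i)$ and its counterpart for $j$ therefore extend to unitary maps that carry their operator to $\Theta_{ij}$.

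**Proposition 1.** *Let $f\in\mathscr F_p(2L)$.*

(i) *If $X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}$, then $\sigma_k(F_{ij})\leqslant Ak^{-2s-1}$ for all $k$, where $A$ depends only on $s$ and $L$.*

(ii) *For any pair, $\sigma_k(\Theta_{ij})=O(k^{-2s-1})$ if and only if $\sigma_k(F_{ij})=O(k^{-2s-1})$.*

The bound in (i) does not involve the number of conditioning variables. By (ii), the additive regression has no effect on this decay property, so an estimator may omit it.

### 3·2. *Edges*

For $K$ a power of two, divide $[0,1]$ into equal cells $I_1,\ldots,I_K$. Let $M^K_{ij}$ be the matrix with entries $K\int_{I_a}\int_{I_b}f_{ij}$. It is a compression of $F_{ij}$, so $\sigma_k(M_{ij}^K)\leqslant\sigma_k(F_{ij})$.

**Proposition 2.** *There are constants $c_1,c,K_0>0$, not depending on $p$, $\mathcal G$, $f_0$ or $\kappa$, with the following property. In model (2), for every edge $(i,j)$, every power of two $K\geqslant K_0$ and every $0<\epsilon\leqslant\kappa K^{-t}$,*

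$${\rm pr}\big\{\sigma_{\lceil c_1K\rceil}(M^K_{ij})\leqslant c_1\epsilon K^{-1/2},\ f\in\mathscr F_p(2L)\big\}\leqslant e^{-cK^2}+2K^2e^{-c/\epsilon^2}.$$

**Corollary 1.** *If $t<2s+1/2$, then almost surely in model (2), for all pairs,*

$$X_i\perp\!\!\!\perp X_j\mid X_{-(i,j)}\iff\sigma_k(\Theta_{ij})=O(k^{-2s-1}).$$

### 3·3. *Estimators*

The first estimator uses only two-way tables. Let $K$ be the largest power of two not exceeding $n^{1/(4s+3)}$. Let $\hat M_{ij}$ be $K/n$ times the $K\times K$ table of counts of $(X_i,X_j)$, and set

$$\hat{\mathcal E}_{\rm spec}=\Big\{(i,j):\max_{k\leqslant K}\big[\sigma_k(\hat M_{ij})-Ak^{-2s-1}\big]>A'K^{-2s-1}\Big\}.\tag{5}$$

The constant $A'$, specified in (A3), depends only on $s$ and $L$. The estimator uses neither $\kappa$ nor $t$, and takes $O(np^2)$ arithmetic operations because $K^3\leqslant n$.

The second estimator, intended for small $p$, conditions on $Z=X_{-(i,j)}$. Split $[0,1]$ into halves labelled 0 and 1. Let $Y_{ab}$ indicate that $X_i$ is in half $a$ and $X_j$ in half $b$, and put

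$$m_{ab}(z)=E(Y_{ab}\mid Z=z)f_Z(z),\qquad\Psi_{ij}=\int(m_{00}m_{11}-m_{01}m_{10})\,{\rm d}z.$$

Conditional independence implies $\Psi_{ij}=0$. Divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{2/(4s+d)}\rceil$. Let $P_h(z,z')$ be the kernel of the $L_2$ projection onto functions that, on each cube, are polynomials of degree less than $\lceil s\rceil$ in each coordinate. Define

$$\hat\Psi_{ij}=\frac1{n(n-1)}\sum_{\ell\neq\ell'}(Y^\ell_{00}Y^{\ell'}_{11}-Y^\ell_{01}Y^{\ell'}_{10})P_h(Z^\ell,Z^{\ell'}),\qquad\hat{\mathcal E}_{\rm cond}=\{(i,j):|\hat\Psi_{ij}|>(\kappa r_n)^{1/2}\},\tag{6}$$

where $r_n$ is given in (7) below.

## 4. Minimax rates

Let

$$r_n=n^{-\min\{1/2,\ 4s/(4s+d)\}},\qquad\gamma=\frac{4s+1-2t}{8s+6}.\tag{7}$$

We always have $\gamma<1/2$, and $\gamma>0$ exactly when $t<2s+1/2$.

**Theorem 1.** *Let $s\geqslant1/2$, let Assumption 1 hold, fix $p\geqslant3$, and let $\kappa_n\to0$.*

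(i) *If $\kappa_n\succ\min(r_n,n^{-\gamma})$, then $R_{n,p}(\kappa_n)\to0$. This is achieved by (6) if $r_n\leqslant n^{-\gamma}$ and by (5) otherwise.*

(ii) *If $\kappa_n\prec\min\{r_n,\ n^{-\gamma}(\log n)^{-1/2}\}$, then $\liminf_nR_{n,p}(\kappa_n)\geqslant1/2$.*

When $\gamma>0$, the two rates meet at the critical dimension

$$d^*=\frac{4s(1-\gamma)}\gamma=\frac{4s(4s+2t+5)}{4s+1-2t}.$$

For $d<d^*$, and for every $d$ when $\gamma\leqslant0$, the bounds in Theorem 1 match without a logarithmic gap. The next theorem allows the dimension to grow.

**Theorem 2.** *Let $s\geqslant1/2$ and let Assumption 1 hold with $t<2s+1/2$.*

(i) *There are $C$ and $n_0$, depending only on $s$, $L$ and the law of $W$, such that*

$$\sup_{\mathcal G,\,f_0}{\rm pr}\{\hat{\mathcal E}_{\rm spec}\neq\mathcal E,\ f\in\mathscr F_p(2L)\}\leqslant\exp\{-n^{1/(4s+3)}\}$$

*whenever $n\geqslant n_0$, $\kappa\geqslant Cn^{-\gamma}$ and $\log p\leqslant n^{1/(4s+3)}$.*

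(ii) *If $p_n\geqslant d^*+2$ and $\kappa_n\prec n^{-\gamma}(\log n)^{-1/2}$, then $\liminf_nR_{n,p_n}(\kappa_n)\geqslant1/2$. This remains true if the supremum in (3) is restricted to graphs of maximum degree at most $\lceil d^*\rceil+1$.*

For example, take Lipschitz log conditionals, $s=1$, and Matérn interactions with $t=3/2$. The rates are as follows, the last within a factor $(\log n)^{1/2}$.

| Number of nodes | Critical size $\kappa$ |
|---|---|
| $3\leqslant p\leqslant6$ | $n^{-1/2}$ |
| $6<p<26$ | $n^{-4/(p+2)}$ |
| $26\leqslant p\leqslant\exp(n^{1/7})$ | $n^{-1/7}$ |

The exponent $\gamma$ balances three contributions to a singular value of index proportional to $K$. An edge contributes $\kappa K^{-t-1/2}$, all indirect connections together contribute at most $K^{-2s-1}$, and sampling contributes $(K/n)^{1/2}$. These are equal when $K=n^{1/(4s+3)}$ and $\kappa=n^{-\gamma}$.

This balance does not by itself prove optimality. A procedure might pool many singular values that are individually below the noise level, or it might use the other $d$ variables. The following testing bound excludes both possibilities. For a continuous $u$ on $[0,1]^2$, let $g_u=e^u/\int e^u$. We regard $g_u$ also as a density on $[0,1]^p$ under which $Z=X_{-(1,2)}$ is uniform and independent of $(X_1,X_2)$. For a test $\phi$ based on $n$ observations, write

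$$\Phi(u)=E_{g_u}(\phi),\qquad{\rm size}(\phi)=\sup\{E_f(\phi):f\in\mathscr F_p(L),\ X_1\perp\!\!\!\perp X_2\mid Z\}.$$

**Proposition 3.** *Under the conditions of Theorem 1(ii), there are random functions $V_n$, independent of $W$, such that $\|V_n\|_{(s)}\to0$ in probability and, uniformly over tests,*

$$E\{\Phi(V_n+\kappa_nW)\}\leqslant{\rm size}(\phi)+o(1).$$

## 5. Concluding remarks

Within the smoothed model, whether the conditional independence graph can be estimated at a dimension-free polynomial rate is decided by the inequality $t<2s+1/2$. When it holds, two-way tables suffice and the target need not be changed. When it fails, the exponent of every method tends to zero with the dimension, and some further restriction, or a change of target such as additive conditional independence, is needed to avoid this.

The saturation relies on roughness. It gives no guarantee for unperturbed analytic interactions, such as those of a Gaussian model. The estimators require $s$ and $L$, and we have not studied their numerical performance. We have not closed the gap of $(\log n)^{1/2}$ in the saturated regime or treated $s<1/2$.

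## Appendix

### A·1. *Wavelet representation and proof of (4)*

Let $\psi^0$ and $\psi^1$ be an orthonormal scaling function and wavelet, with more than $t+1$ continuous derivatives and supports in $[0,D]$ for an integer $D$. Consider the functions

$$J^{-t}\psi^e(Jx-a)\psi^{e'}(Jy-b)\qquad(J=1,2,4,\ldots;\ a,b\in\mathbb Z;\ e,e'\in\{0,1\}),$$

with $(e,e')=(0,0)$ allowed only for $J=1$. Under an equivalent norm they form an orthonormal basis of the Sobolev space of order $t+1$ on $\mathbb R^2$ (Meyer, 1992). Restrict them to the unit square and discard those that vanish.

Group these functions into blocks by fixing $J$, $e$, $e'$ and the residues of $a$ and $b$ modulo $D$. There are at most $4D^2$ blocks at each level $J$. Apart from the factor $J^{-t}$, a block $B$ of level $J=J_B$ is a product family $\{\varphi_a\otimes\varphi'_b\}$. There are at most $2J$ functions $\varphi_a$, their supports have disjoint interiors and length at most $D/J$, and

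$$\Big\|\sum_ac_a\varphi_a\Big\|_\infty\leqslant C\max_a|c_a|,\qquad\Big\|\sum_ac_a\varphi_a\Big\|_s\leqslant CJ^s\max_a|c_a|.\tag{A1}$$

The same holds for the $\varphi'_b$. With independent standard normal coefficients, put

$$\Xi_B=\sum_{a,b}\xi_{Bab}\,\varphi_a\otimes\varphi'_b,\qquad W^*=\sum_BJ_B^{-t}\Xi_B.$$

By (A1), $E\|\Xi_B\|_{(s)}\leqslant CJ_B^s(\log2J_B)^{1/2}$. Since $t>s$, the sum $\sum_BJ_B^{-t}\|\Xi_B\|_{(s)}$ is finite almost surely. By Fernique's theorem it has all exponential moments.

The reproducing kernel Hilbert spaces of $W$ and $W^*$ coincide, with equivalent norms. Each covariance kernel is therefore dominated, in the positive semidefinite order, by a multiple of the other (Aronszajn, 1950). Thus there are $c_0,C_0>0$ such that, in distribution,

$$W=c_0W^*+W',\qquad C_0W^*=W+W'',\tag{A2}$$

where the summands on each right-hand side are independent centred Gaussian fields. By Anderson's inequality, $W$, $W'$ and $W''$ have versions whose norms $\|\cdot\|_{(s)}$ have all exponential moments. See Bogachev (1998) for these Gaussian facts.

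Passing from $f_0$ to $f$ changes the log full conditional of node $i$ by at most $2\kappa\sum_j\|W_{ij}\|_{(s)}$ in the norm $\|\cdot\|_s$, where the sum is over the neighbours of $i$. The exponential Markov inequality and a union bound over nodes give (4).

### A·2. *Proof of Proposition 1*

Let $T_ig=E\{g(X_i)\mid X_{-i}\}$. This operator from $L_2[0,1]$ to $L_2(P_X)$ has kernel $f(x_i\mid x_{-i})$, whose sections in $x_i$ have norm $\|\cdot\|_s$ at most $e^{2L}$. Let $P$ project onto piecewise polynomials of degree less than $\lceil s\rceil$ on $m$ equal intervals. Taylor approximation gives

$$\sum_{k>m\lceil s\rceil}\sigma_k^2(T_i)\leqslant\|T_i(I-P)\|_{\rm HS}^2=E\|(I-P)f(\cdot\mid X_{-i})\|_2^2\leqslant Cm^{-2s}.$$

Also $\sigma_1(T_i)\leqslant C$. Since singular values decrease, $\sigma_k(T_i)\leqslant Ck^{-s-1/2}$. This is the classical estimate for a kernel smooth in one argument (Birman & Solomyak, 1977).

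Let $\Pi'$ be any orthogonal projection whose range consists of functions of $X_{-(i,j)}$. Then $\Pi'\iota_i=\Pi'T_i$ and $\Pi'\iota_j=\Pi'T_j$. The inequality $\sigma_{2k-1}(S^*T)\leqslant\sigma_k(S)\sigma_k(T)$ yields

$$\sigma_k(\iota_i^*\Pi'\iota_j)\leqslant Ak^{-2s-1}.$$

Under conditional independence, $F_{ij}=\iota_i^*\Pi'\iota_j$ with $\Pi'=E(\cdot\mid X_{-(i,j)})$. This proves (i).

For (ii), the map $S_i=(I-\Pi)\iota_i$ annihilates constants. If $\int g=0$, then

$$e^{-2L}\|g\|_2^2\leqslant E[{\rm var}\{g(X_i)\mid X_{-i}\}]\leqslant\|S_ig\|^2\leqslant e^{2L}\|g\|_2^2.$$

So $S_i$ is an isomorphism from the centred functions onto $\mathscr R_i$, and similarly for $j$. The singular values of $\Theta_{ij}$ are therefore within constant factors of those of

$$S_i^*\Theta_{ij}S_j=F_{ij}-\iota_i^*\Pi\iota_j.$$

The last term has singular values at most $Ak^{-2s-1}$. Now use $\sigma_{2k-1}(S+T)\leqslant\sigma_k(S)+\sigma_k(T)$. $\square$

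### A·3. *Proofs of Proposition 2 and Corollary 1*

**Lemma A1.** *Let $M$ be a $4r\times4r$ matrix with independent entries, each having a density bounded by $1/\delta$. For an absolute constant $c>0$,*

$${\rm pr}\{\sigma_{r+1}(M)\leqslant c\delta r^{1/2}\}\leqslant e^{-r^2}.$$

*Proof.* Rescale so that $\delta=1$. The matrix is nonsingular almost surely. For a set $S$ of $2r$ columns, let $\rho(S)$ be the sum of the squared distances of the other columns from their span.

We first use the volume sampling argument of Deshpande et al. (2006) and Guruswami & Sinop (2012). Let $e_m$ be the $m$th elementary symmetric polynomial in the $\sigma_k^2(M)$. Then

$$\sum_{|S|=2r}\det(M_S^{\rm T}M_S)=e_{2r},\qquad\sum_{|S|=2r}\det(M_S^{\rm T}M_S)\rho(S)=(2r+1)e_{2r+1}.$$

Each monomial in $e_{2r+1}$ has at least $r+1$ indices exceeding $r$, so $(r+1)e_{2r+1}\leqslant e_{2r}\sum_{k>r}\sigma_k^2(M)$. Hence some $S$ satisfies $\rho(S)\leqslant6r\sigma_{r+1}^2(M)$.

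Now fix $S$ and condition on $M_S$. Let $O$ be a $2r\times4r$ matrix whose rows are an orthonormal basis of the orthogonal complement of these columns. By the Cauchy–Binet formula, $O$ has a maximal minor of absolute value at least $4^{-r}$. Conditioning on the coordinates outside that minor shows that $OM_a$ has density at most $4^r$ for each remaining column $M_a$.

Together these vectors have density at most $2^N$ on $\mathbb R^N$, where $N=4r^2$, and their total squared length is $\rho(S)$. A ball of radius $xN^{1/2}$ has volume at most $(5x)^N$. Hence ${\rm pr}\{\rho(S)\leqslant6c^2r^2\}\leqslant(13c)^{4r^2}$. A union bound over at most $16^r$ sets proves the result for small $c$. $\square$

*Proof of Proposition 2.* Choose a dyadic interval, of length $2^{-l}\leqslant1$, on which $\psi^1\geqslant c>0$. Put $J=2^{-l}K$ and $r=\lfloor J/(4D)\rfloor$, so that $r\geqslant cK$ for large $K$. The functions

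$$\varphi_a(x)=\psi^1(Jx-Da)\qquad(a=0,\ldots,4r-1)$$

are supported in $[0,1]$. For each $a$ there is a cell $I(a)$ of the partition into $K$ intervals on which $\varphi_a\geqslant c$ and the other functions vanish.

Since $\epsilon\leqslant\kappa J^{-t}$, the first identity in (A2) lets us write

$$\kappa W_{ij}=u+\tilde W,\qquad u=c_0\epsilon\sum_{a,b}\xi_{ab}\,\varphi_a\otimes\varphi_b,$$

where the $\xi_{ab}$ are independent standard normal variables, independent of $\tilde W$. Condition on $\tilde W$ and on the fields of the other edges. If $g$ is the bivariate density obtained when $\xi=0$, then $f_{ij}=ge^u/\int ge^u$.

Choose $c'>0$ so that $\|u\|_\infty\leqslant1$ on the event $\mathcal A=\{\max|\xi_{ab}|\leqslant c'/\epsilon\}$. The complement of $\mathcal A$ has probability at most $2K^2e^{-c/\epsilon^2}$. If $\mathcal A$ occurs and $f\in\mathscr F_p(2L)$, then $g\geqslant e^{-4L-2}$. This last condition involves only the conditioning variables, so we may assume it holds.

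The quantity $K\int_{I(a)}\int_{I(b)}ge^u$ depends only on $\xi_{ab}$. Its derivative is at least $c\epsilon/K$ for $|\xi_{ab}|\leqslant c'/\epsilon$. Extend it affinely outside that interval, preserving the bound on the derivative. The resulting $4r\times4r$ matrix has independent entries with densities at most $CK/\epsilon$. By Lemma A1, its singular value of index $r+1$ exceeds $c\epsilon K^{-1/2}$, except with probability $e^{-r^2}$.

On $\mathcal A$, this matrix is a submatrix of $M_{ij}^K$ multiplied by $\int ge^u\leqslant e$. The result follows for small enough $c_1$. $\square$

*Proof of Corollary 1.* Almost surely $f\in\mathscr F_p(2L')$ for some integer $L'\geqslant L$, so it suffices to argue on each such event. Non-edges are covered by Proposition 1. For an edge, apply Proposition 2 with $L'$ in place of $L$ and $\epsilon=\kappa K^{-t}$. By the Borel–Cantelli lemma,

$$\sigma_{\lceil c_1K\rceil}(F_{ij})\geqslant c_1\kappa K^{-t-1/2}$$

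for all large powers of two $K$. Since $t+1/2<2s+1$, Proposition 1(ii) completes the proof. $\square$

### A·4. *Upper bounds*

*Proof of Theorem 2(i).* Condition on $f\in\mathscr F_p(2L)$. For unit vectors $v$ and $w$, the quantity $v^{\rm T}\hat M_{ij}w$ is an average of $n$ independent variables bounded by $K$, with second moment at most $e^{4L}$. Apply Bernstein's inequality over a $1/4$-net of each unit sphere, of size at most $9^K$. Since $n\geqslant K^{4s+3}$, we obtain

$$\sigma_1(\hat M_{ij}-M_{ij}^K)\leqslant C\{(K/n)^{1/2}+K^2/n\}\leqslant A'K^{-2s-1},\tag{A3}$$

except with probability $e^{-8K}$. On this event every singular value is estimated within $A'K^{-2s-1}$. By Proposition 1(i), a non-edge is then not selected.

For an edge, take $\epsilon=C_1K^{-2s-1/2}$, where $c_1C_1>Ac_1^{-2s-1}+2A'$. The requirement $\epsilon\leqslant\kappa K^{-t}$ follows from $\kappa\geqslant Cn^{-\gamma}$ for large enough $C$. For large $n$, the exceptional probability in Proposition 2 is at most $e^{-8K}$. Outside that event, and under (A3), the index $k=\lceil c_1K\rceil$ causes the edge to be selected.

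Finally, $\log p\leqslant n^{1/(4s+3)}\leqslant2K$, so the total error probability is at most $p^2e^{-8K}\leqslant e^{-4K}$. $\square$

*Proof of Theorem 1(i).* Here $p$ is fixed. If $n^{-\gamma}<r_n$, then $\gamma>0$ and Theorem 2(i) applies. It remains to treat (6) when $\kappa\succ r_n$.

Condition on $f\in\mathscr F_p(2L)$. Then $\|m_{ab}\|_{(s)}\leqslant C$. The projection $P_h$ is a product of $d$ commuting one-dimensional projections, so $\|(I-P_h)m_{ab}\|_2\leqslant Ch^s$. The bias of $\hat\Psi_{ij}$ is a difference of two inner products of such residuals, and is at most $Ch^{2s}$ in absolute value.

The density of $Z$ is bounded, $\|P_hm_{ab}\|_2\leqslant C$, and $\iint P_h^2\leqslant Ch^{-d}$. Hoeffding's decomposition therefore bounds the variance by $C(n^{-1}+n^{-2}h^{-d})$. Consequently

$$E(\hat\Psi_{ij}-\Psi_{ij})^2\leqslant Cr_n^2,\qquad{\rm pr}\{|\hat\Psi_{ij}-\Psi_{ij}|>(\kappa r_n)^{1/2}\}\leqslant Cr_n/\kappa\to0.$$

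This deals with non-edges.

For an edge, choose a smooth $w\geqslant0$ supported in the quadrant labelled $(1,1)$, with unit norm in the reproducing kernel Hilbert space of $W$. Write $W_{ij}=\xi w+\tilde W$, where $\xi$ is standard normal and independent of $\tilde W$. Condition on $\tilde W$ and the other fields, and let $g$ be the joint density when $\xi=0$.

The event $\kappa|\xi|\|w\|_\infty\leqslant1$ has probability tending to one. If it occurs and $f\in\mathscr F_p(2L)$, then $g\geqslant c$, so we may assume this bound. Compute the functional $\Psi_{ij}$ from the unnormalized function $ge^{\kappa\xi w}$. Only $m_{11}$ depends on $\xi$, so the derivative of the functional is at least $c\kappa$ on the stated range of $\xi$. Normalization multiplies the functional by a factor between $e^{-2}$ and $e^2$. It follows that

$${\rm pr}\{|\Psi_{ij}|\leqslant2(\kappa r_n)^{1/2},\ f\in\mathscr F_p(2L)\}\leqslant C(r_n/\kappa)^{1/2}+o(1).$$

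All bounds are uniform in $\mathcal G$ and $f_0$, and there are finitely many pairs. $\square$

### A·5. *Imitating an interaction under conditional independence*

In §§ A·5 and A·6 the dimension $d\geqslant1$ is fixed. For $0<h\leqslant1$, define

$$|a|_h=\|a\|_s+h^{-s}\|a\|_\infty,\qquad\|u\|_*=\inf\Big\{\sum_l|a_l|_h|b_l|_h:\ u=\sum_la_l\otimes b_l\Big\},$$

where countable sums are allowed. Both norms are submultiplicative, and

$$\|u\|_{(s)}\leqslant\|u\|_*,\qquad\|u\|_\infty\leqslant h^{2s}\|u\|_*,\qquad\|1\|_*\leqslant4h^{-2s}.$$

**Lemma A2.** *There are $\eta,c,C>0$, not depending on $n$ or $h$, such that if $nh^d\leqslant c$ and $\|u\|_*\leqslant\eta$, then every test satisfies*

$$\Phi(u)\leqslant{\rm size}(\phi)+Cnh^{2s+d/2}.$$

*Proof.* We have $\|u-\log\int e^u\|_*\leqslant5\eta$. The exponential series gives $\|w\|_*\leqslant C\eta$ for $w=g_u-1$. Write the margins of $g_u$ as $g_1=1+w_1$ and $g_2=1+w_2$. Then $|w_1|_h,|w_2|_h\leqslant C\eta$.

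The function $g_u-g_1\otimes g_2$ is obtained from $w-w_1\otimes w_2$ by centring in each variable. Centring increases $|\cdot|_h$ by a factor of at most three. Hence $g_u-g_1\otimes g_2=\sum_la_l\otimes b_l$, with all factors integrating to zero and $\sum_l|a_l|_h|b_l|_h\leqslant C\eta$.

Choose $l$ with probability proportional to $|a_l|_h|b_l|_h$, rescale the factors, and give them a common random sign. This produces a random pair $(\alpha,\beta)$, each with expectation zero and integral zero, such that

$$g_u=g_1\otimes g_2+E(\alpha\otimes\beta),\qquad|\alpha|_h,\ |\beta|_h\leqslant C\eta^{1/2}.$$

Let $\chi$ be a smooth function supported in $[-1,1]^d$ with $\sum_{k\in\mathbb Z^d}\chi^2(z-k)=1$. For independent copies $(\alpha_k,\beta_k)$, set

$$\tilde f(x,y,z)=\Big\{g_1(x)+\sum_k\chi(z/h-k)\alpha_k(x)\Big\}\Big\{g_2(y)+\sum_k\chi(z/h-k)\beta_k(y)\Big\}.$$

Each factor is within $C\eta^{1/2}$ of 1 in the norm $\|\cdot\|_{(s)}$. For small $\eta$, therefore, $\tilde f\in\mathscr F_p(L)$. Under $\tilde f$ the vector $Z$ is uniform and $X_1\perp\!\!\!\perp X_2\mid Z$. Moreover $E(\tilde f)=g_u$.

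We compare the mixture of the $n$-fold products of $\tilde f$ with the $n$-fold product of $g_u$, by counting clusters of design points; Aronow & Lopatto (2026) use a similar device. Condition on $Z^1,\ldots,Z^n$, and join two observations if their $Z$-values are within $2h$ in the maximum norm. Both conditional laws factorize over the connected components, and they agree on singletons.

Consider a component of size $k\geqslant2$ with $kh^s\leqslant1$. Relative to the $k$-fold product of $g_1\otimes g_2$, the mixture density is $E\prod_{l=1}^{2k}(1+\delta_l)$, where $E(\delta_l)=0$ and $|\delta_l|\leqslant Ch^s$. It therefore equals $1+O(k^2h^{2s})$. The other relative density equals $1+O(kh^{2s})$. The squared Hellinger distance on this component is thus at most $Ck^4h^{4s}$, a bound that holds trivially when $kh^s>1$.

Counting spanning trees bounds the expected number of components of size $k$ by

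$$\binom nkk^{k-2}(4h)^{d(k-1)}\leqslant ne^k\{n(4h)^d\}^{k-1}.$$

Squared Hellinger distance is subadditive over products. Summing over $k\geqslant2$ bounds the unconditional squared distance by $Cn^2h^{4s+d}$ when $nh^d\leqslant c$. Total variation is at most Hellinger distance, and the mixture rejects with probability at most ${\rm size}(\phi)$. $\square$

### A·6. *Proof of Proposition 3*

Now put $K=n^{1/(4s+3)}$, so that $K^{2s+1/2-t}=n^\gamma$. For a block $B$, define the random rank-one function

$$H_B=\Big(\sum_a\varepsilon_a\varphi_a\Big)\otimes\Big(\sum_b\varepsilon'_b\varphi'_b\Big),$$

where the signs are independent and uniform. Its coefficients have the same covariance matrix as those of $\Xi_B$. By (A1),

$$\|H_B\|_\infty\leqslant C,\qquad\|H_B\|_*\leqslant C(J_B^{2s}+h^{-2s}).\tag{A4}$$

For a fixed test and a continuous $u$, let $Q_{B,u}(\zeta)=E\{\Phi(u+\zeta H_B)\}$. This function is even. Differentiating the product density shows that, for all real $\zeta$ and all $u$,

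$$|Q''_{B,u}(\zeta)|\leqslant Cn^2.\tag{A5}$$

**Lemma A3.** *There are $c_2,C>0$ with the following property. Put $\tau=c_2K^{-2s-1}$. If $J_B>K$ and $\|u\|_\infty\leqslant1$, then $Q_{B,u}$ extends analytically to $|\zeta|\leqslant2\tau$ and is bounded there by $C$.*

*Proof.* Write $g=g_u\leqslant e^2$ and $\mu(v)=\int ge^v$. For small $c_2$, we have $|\mu(\zeta H_B)-1|\leqslant1/2$ on the disc. For a realization $H$ of $H_B$, the likelihood ratio

$$\Lambda_H=\prod_{\ell=1}^n\frac{\exp\{\zeta H(X_1^\ell,X_2^\ell)\}}{\mu(\zeta H)}$$

is therefore analytic, and $E_g\{\phi\,E_H(\Lambda_H)\}$ is the required extension. Let $H'$ be an independent copy of $H$. By the Cauchy–Schwarz inequality,

$$|Q_{B,u}(\zeta)|^2\leqslant E_{H,H'}\left[\left\{\frac{\mu(\zeta H+\bar\zeta H')}{\mu(\zeta H)\mu(\bar\zeta H')}\right\}^n\right].$$

The ratio equals $1+|\zeta|^2{\rm cov}_g(H,H')+O(|\zeta|^3)$. We have $n\tau^3\leqslant1$ and $n\tau^2\leqslant c_2^2J$, where $J=J_B$. Hence

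$$|Q_{B,u}(\zeta)|^2\leqslant C\,E\exp\Big\{Cc_2^2J\Big(\Big|\int gHH'\Big|+\Big|\int gH\Big|\Big)\Big\}.$$

Because the supports have disjoint interiors, each of the two integrals is distributed as $S=\sum_{a,b}w_{ab}\varepsilon_a\varepsilon'_b$ with deterministic weights $|w_{ab}|\leqslant CJ^{-2}$. Mixed moments of signs are nonnegative, so

$$E(S^{2k})\leqslant(CJ^{-2})^{2k}\{(2k-1)!!\,(2J)^k\}^2\leqslant(2k)!\,(C/J)^{2k}.$$

Thus $E(e^{x|S|})\leqslant2E\{\cosh(xS)\}\leqslant4$ for $0\leqslant x\leqslant cJ$. Another application of the Cauchy–Schwarz inequality proves the lemma for small $c_2$. $\square$

*Proof of Proposition 3.* If $d\leqslant4s$, then $\kappa\prec n^{-1/2}$ and we take $V_n=0$. For $\|u\|_\infty\leqslant1$, the squared Hellinger distance between the $n$-fold products of $g_u$ and of the uniform density is at most $Cn\|u\|_\infty^2$. This tends to zero in probability for $u=\kappa W$, which proves the claim.

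Let $d>4s$. Choose $h=\epsilon_nn^{-2/(4s+d)}$, with $\epsilon_n\to0$ slowly enough that $\kappa h^{-2s}\to0$. Then

$$nh^d\to0,\qquad nh^{2s+d/2}\to0,\qquad\kappa h^{-2s}\to0,\qquad\kappa n^\gamma(\log n)^{1/2}\to0.\tag{A6}$$

Also $\kappa\leqslant n^{-c}$ for large $n$. Put $v_B=C_0^2\kappa^2J_B^{-2t}$, with $C_0$ as in (A2).

*Step* 1: *jump sizes.* Let $m=\lceil2\log n\rceil$ and, for $l=1,\ldots,m$, put

$$\vartheta_l=\frac{(2l-1)\pi}{4m},\qquad\zeta_l=\tau\sin\vartheta_l,\qquad\omega_l=\frac{(-1)^{l-1}}m\cot\vartheta_l.$$

The $\omega_l$ are the values at zero of the Lagrange basis polynomials for the Chebyshev nodes $\sin^2\vartheta_l$. Using also $\sin\vartheta_l\geqslant(2l-1)/(2m)$, we obtain

$$\sum_l\omega_l=1,\qquad\sum_l\omega_l\zeta_l^{2k}=0\quad(1\leqslant k<m),\qquad\sum_l|\omega_l|\leqslant\tau\sum_l\frac{|\omega_l|}{\zeta_l}\leqslant5m.\tag{A7}$$

*Step* 2: *an interpolation.* For $J_B>K$, let $\nu_{Bl}=v_B|\omega_l|/\zeta_l^2$. For $0\leqslant\lambda\leqslant1$, let $N_{Bl}$ be Poisson with mean $(1-\lambda)\nu_{Bl}$ if $\omega_l>0$, and with mean $\lambda\nu_{Bl}$ otherwise. Let the $H_{Blk}$ be copies of $H_B$. With all ingredients independent, define

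$$S_\lambda=\sum_{J_B>K}\sum_{l=1}^m\zeta_l\sum_{k=1}^{N_{Bl}}H_{Blk},\qquad U_\lambda=\sum_{J_B\leqslant K}v_B^{1/2}\Xi_B+\sum_{J_B>K}(\lambda v_B)^{1/2}\Xi_B+S_\lambda.$$

The total number of jumps has finite mean. We show that $U_0$ can be imitated under the null hypothesis, that $U_1$ has the required form, and that no test distinguishes them.

*Step* 3: *the endpoints.* By (A4), (A7) and $t>s$,

$$\begin{aligned}E\|S_\lambda\|_*&\leqslant\frac{Cm}\tau\sum_{J_B>K}v_B(J_B^{2s}+h^{-2s})\\&\leqslant Cm(\kappa n^\gamma)^2+C(\kappa h^{-2s})(\kappa n^\gamma)\,mK^{1/2-t}.\end{aligned}$$

This tends to zero by (A6), because $t>1/2$.

For the low levels, use the identity

$$\Xi_B=E_\varepsilon\Big[\Big(\sum_a\varepsilon_a\varphi_a\Big)\otimes\Big\{\sum_b\Big(\sum_{a'}\varepsilon_{a'}\xi_{Ba'b}\Big)\varphi'_b\Big\}\Big].$$

With (A1) and the usual bound for a Gaussian maximum, it gives

$$E\|\Xi_B\|_*\leqslant C(J_B\log2J_B)^{1/2}(J_B^{2s}+h^{-2s}).$$

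Summing over dyadic levels, and again using $t>1/2$,

$$E\Big\|\sum_{J_B\leqslant K}v_B^{1/2}\Xi_B\Big\|_*\leqslant C\kappa h^{-2s}+C\kappa\sum_{J\leqslant K}J^{2s+1/2-t}(\log2J)^{1/2}.$$

The last term is $O\{\kappa n^\gamma(\log n)^{1/2}\}$ if $\gamma>0$, and $O\{\kappa(\log n)^{3/2}\}$ otherwise. Hence $E\|U_0\|_*\to0$. Lemma A2 and (A6) now give

$$E\{\Phi(U_0)\}\leqslant{\rm size}(\phi)+o(1).\tag{A8}$$

At the other endpoint, $U_1=\kappa C_0W^*+S_1$. By (A2) this is distributed as $\kappa W+V_n$, where $V_n=\kappa W''+S_1$ is independent of $W$. The bound on $S_1$ shows that $\|V_n\|_{(s)}\to0$ in probability.

*Step* 4: *boundedness along the path.* By § A·1, the Gaussian part of $U_\lambda$ has supremum norm exceeding $1/2$ with probability at most $Ce^{-c/\kappa}$. The jump part is bounded by $CY$, where $Y=\sum_{B,l}\zeta_lN_{Bl}$ and

$$E(Y)\leqslant\frac{5m}\tau\sum_{J_B>K}v_B\leqslant Cm(\kappa n^\gamma)^2K^{-2s}\to0.$$

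Every jump of $Y$ is at most $\tau$, so $E(e^{Y/\tau})\leqslant\exp\{2E(Y)/\tau\}$. Therefore, for large $n$ and uniformly in $\lambda$,

$${\rm pr}(\|U_\lambda\|_\infty>1)\leqslant Ce^{-c/\kappa}+e^{-c/\tau}\leqslant n^{-3}.\tag{A9}$$

The same bound holds if some blocks are omitted.

*Step* 5: *the derivative along the path.* First retain only finitely many blocks. The function $\Phi$ has bounded derivatives of every order in the corresponding coefficients. In either sign case, the mean of $N_{Bl}$ has derivative $-v_B\omega_l/\zeta_l^2$. Gaussian integration by parts and differentiation of the Poisson probabilities give, for $0<\lambda<1$,

$$\frac{\rm d}{{\rm d}\lambda}E\{\Phi(U_\lambda)\}=\sum_{J_B>K}v_BE\Big[\frac12Q''(0)-\sum_l\omega_l\frac{Q(\zeta_l)-Q(0)}{\zeta_l^2}\Big],\qquad Q=Q_{B,U_\lambda}.$$

The first term has this form because $\Xi_B$ and $H_B$ have the same covariance.

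If $\|U_\lambda\|_\infty\leqslant1$, Lemma A3 and Cauchy's estimate give $Q(\zeta)=\sum_{k\geqslant0}q_k\zeta^{2k}$, with $|q_k|\leqslant C(2\tau)^{-2k}$. By (A7), all terms with $k\leqslant m$ cancel in the square bracket. Its absolute value is therefore at most

$$5m\sum_{k>m}|q_k|\tau^{2k-2}\leqslant Cm\tau^{-2}4^{-m}\leqslant Cm/n.$$

If $\|U_\lambda\|_\infty>1$, then (A5) and $Q'(0)=0$ bound the bracket by $Cmn^2$. By (A9) and $\sum_Bv_B\leqslant C$, the derivative is at most $Cm/n$ in absolute value.

This bound does not depend on the retained blocks. The series for $U_0$ and $U_1$ converge uniformly almost surely, and $\Phi$ is bounded and continuous in the supremum norm. Integrating over $\lambda$ and passing to the limit gives

$$|E\{\Phi(U_1)\}-E\{\Phi(U_0)\}|\leqslant Cm/n.$$

Together with (A8), this proves the proposition. $\square$

### A·7. *Lower bounds for graph selection*

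*Proof of Theorem 1(ii).* Let $\hat{\mathcal E}$ be an estimator based on $n$ observations, and let $R$ be the supremum in (3) for this estimator. Let $\mathcal G_1$ be the complete graph, and let $\mathcal G_0$ be that graph without the edge $(1,2)$.

We construct a randomized test from $20n$ observations with a density $f'$. Generate $\bar W=\kappa\sum W_{ij}$, summing over the edges of $\mathcal G_0$. With probability tending to one, $\|\bar W\|_\infty\leqslant1$. In that case, retain each observation $x$ with probability $\exp\{\bar W(x)-1\}\geqslant e^{-2}$. With probability tending to one, uniformly in $f'$, at least $n$ observations are retained. Given $\bar W$, the first $n$ of them are then independent with density proportional to $f'e^{\bar W}$. Apply $\hat{\mathcal E}$ to them, and reject if it contains $(1,2)$. If either preliminary condition fails, accept.

If $f'\in\mathscr F_p(L)$ satisfies the null hypothesis, the retained sample follows model (2) on $\mathcal G_0$ with $f_0=f'$. By (4), the test has size at most $R+o(1)$.

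Now let $f'=g_{V+\kappa W}$, where $V$ is supplied by Proposition 3 for sample size $20n$. With probability tending to one, $g_V\in\mathscr F_p(L)$. Given such a $V$, the retained sample follows model (2) on $\mathcal G_1$ with $f_0=g_V$. The average power is therefore at least $1-R-o(1)$.

Proposition 3 gives $1-R\leqslant R+o(1)$, uniformly over estimators. $\square$

*Proof of Theorem 2(ii).* Put $p_0=\lceil d^*\rceil+2$. In that dimension $r_n\geqslant n^{-\gamma}$, so Theorem 1(ii) applies. Any model on $p_0$ nodes becomes a model on $p_n$ nodes after appending isolated, independent uniform variables, which an estimator can simulate. The resulting graphs have maximum degree at most $p_0-1$. $\square$
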